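# Reentrant image restoration in the large-$q$ chiral Potts spin-glass in three and more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restoration of a picture with $q$ gray levels from Gaussian-corrupted pixels and nearest-neighbor differences, using the chiral Potts spin-glass without a smoothing term. We assume that the lattice has dimension $d\ge3$, that $q$ is large, and that the pixel data supply a fixed fraction, strictly between 0 and 1, of the critical signal. Near the restoration threshold we determine the free energy at every temperature between zero and the Nishimori temperature, with an error that is smaller by a power of $q$ than the total displacement of the threshold. The threshold is given by an explicit one-pixel average, and it is reentrant: cooling raises the signal needed. In particular there is an interval of noise levels, independent of the size of the picture, in which restoration at the Nishimori temperature gets almost every pixel right, while the exact ground state gets almost every pixel wrong. The proof does not use the replica method.

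## Introduction

A Gibbs distribution built from corrupted data can be turned into a restored picture in two ways. One may look for its ground state, as Geman and Geman did by simulated annealing [1]. One may instead stay at a positive temperature and take the most probable value of each pixel, as proposed by Marroquin, Mitter and Poggio [2] and, for error-correcting codes, by Ruján [3]. The expected number of correct pixels is largest at the Nishimori temperature [4,5]. This inequality, however, says nothing about the size of the advantage. It leaves open whether the right temperature only repairs a few extra pixels, or can recover a picture that is lost at zero temperature.

Carlucci and Inoue [6] brought finite-temperature image restoration (IR) to gray-level pictures by means of the chiral Potts glass of Nishimori and Stephen [7]. Their aim was to find the overlap with the original as a function of the restoration parameters. They treated the infinite-range model with $q=3$ by replicas, and the short-range model by simulation.

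For spin glasses, the corresponding question is whether the boundary of the ordered phase below the Nishimori point is vertical or reentrant. Gauge symmetry allows only these two possibilities, and verticality was conjectured in [8]. Simulations of Ising lattices indicate a slight reentrance [9], and Jacobsen and Picco raised the question for the Potts gauge glass [10]. In mean field, Zdeborová and Krzakala explained the bending by crossings of the free energies of states [11]. Nishimori recently obtained it for the infinite-range Potts gauge glass with $q>4$, within one-step replica symmetry breaking [12]. Pei has given rigorous results on vertical and reentrant boundaries, among them reentrance near a mean-field triple point [13]. We know of no earlier proof that the threshold moves with temperature for independent, identically distributed nearest-neighbor couplings on a cubic lattice.

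Here we prove this for the model of [6] without its ferromagnetic term, when $d\ge3$, $q$ is large, and the pixel signal is a fixed fraction of the total. To leading order in $q$ the model behaves like the random energy model [14], whose boundary is vertical. The bending comes from rare pixels at which two gray levels are almost tied. The true picture has a typical number of them, and loses their entropy on cooling. False pictures can be selected to have fewer, and so they win at low temperature. This is a lattice form of the mechanism of [11].

Three known ideas enter the proof. The first is a first moment restricted to locally stable configurations [15]. The second is the coarse-graining of Fisher, Fröhlich and Spencer [16], which we use in the entropy form of chaining [17]. The third is the planting of a configuration that cannot be found from the data [18].

In Sec. I we define the model, and in Sec. II we state its solution. Sections III and IV contain the upper and lower bounds on the free energy. In Sec. V we compare the restored pictures at different temperatures.

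## I. The model and IR formulation

Let $\Lambda=(\mathbb Z/n\mathbb Z)^d$ with $n$ even, and let $N=n^d$. A picture is an element $\xi\in\mathbb Z_q^\Lambda$. A *bond* $i$ is either a site $x$ or an edge $e=(x,x+\mathbf e_j)$, and $x$ is called the base of this edge. For a configuration $\sigma$ we put $\sigma_e=\sigma_x-\sigma_{x+\mathbf e_j}$. Sites have strength $\lambda_x=\mu$ and edges have strength $\lambda_e=\lambda$. The *star* of $x$ consists of $x$ and the $2d$ edges at $x$.

For every bond the receiver observes
$$Y_i(b)=\sqrt{\lambda_i}\,\mathbf 1\{b=\xi_i\}+Z_i(b-\xi_i),\qquad b\in\mathbb Z_q, \tag{1}$$
where the $Z_i(b)$ are independent standard Gaussians. After a discrete Fourier transform this is the Gaussian channel of [6], with $\lambda=qJ_0^2/J^2$ and $\mu=q\tau_0^2/\tau^2$. The log-likelihood of $\sigma$, relative to pure noise, is
$$H(\sigma)=\sum_i\Big(\sqrt{\lambda_i}\,Y_i(\sigma_i)-\frac{\lambda_i}2\Big).$$

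Let $\langle\cdot\rangle_T$ be the average with weights $e^{H/T}$. In the notation of [6], this corresponds to $\beta_d=0$ and to the Bayesian ratio of $\beta_J$ to $h$. The Nishimori temperature is $T=1$, where we obtain the posterior law of a uniformly random picture. At $T=0$ the average is concentrated on the maximizer of $H$, which is almost surely unique.

As in [2], the restored pixel $\Sigma_x$ is the value $b$ that maximizes $\langle\mathbf 1\{\sigma_x=b\}\rangle_T$. We study
$$M_T=\mathbb P(\Sigma_x=\xi_x),\qquad m_T=\mathbb E\langle\mathbf 1\{\sigma_x=\xi_x\}\rangle_T,\qquad f_T=\frac TN\,\mathbb E\log\sum_\sigma e^{H(\sigma)/T}.$$
We call $f_T$ the free energy, omitting the usual sign. At zero temperature $f_0=\mathbb E\max H/N$ and $M_0=m_0$.

The gauge transformation $\sigma\mapsto\sigma-\xi$ shows that these quantities are the same for every original picture. We therefore take $\xi=0$, so that
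$$H(\sigma)=\sum_ih_i(\sigma_i),\qquad h_i(b)=\lambda_i\mathbf 1\{b=0\}+\sqrt{\lambda_i}\,Z_i(b)-\frac{\lambda_i}2 .$$

The signal per pixel is $\Theta=(d\lambda+\mu)/2$, and the threshold is close to $\Theta=\log q$. Throughout the paper we fix $d\ge3$ and $0<\kappa<1$, and assume
$$\mu=2(1-\kappa)\log q,\qquad |\Theta-\log q|\le q^{-\gamma}\log q,\qquad \gamma=(\sqrt{1+\kappa}-1)^2. \tag{2}$$
Thus $\lambda=(2\kappa/d)\log q+o(1)$.

We always take $q$ sufficiently large, and then $n$ sufficiently large. The symbol $o(1)$ refers to $q\to\infty$. Constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on $d$ and $\kappa$.

## II. Finite-dimensional solution

Consider a single site $x$ whose neighbors all have their true value $0$. Let $X_b$ be the sum of the $h_i$ over the star of $x$ when $\sigma_x=b$. These variables are independent, with
$$X_0\sim\mathcal N(s/2,s),\qquad X_b\sim\mathcal N(-s/2,s)\quad(b\ne0),$$
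where $s=2d\lambda+\mu=2(1+\kappa)\log q+o(1)$. We call this the *one-pixel problem*. Put $w_b=e^{X_b}$ and, for $0\le T\le1$,
$$S_T=\log\frac{\|w\|_{1/T}}{w_0},\qquad \psi_T=S_1-S_T\ge0 .$$

The restored and unrestored phases will have free energies
$$F_T=\Theta+\mathbb ES_T,\qquad G_T=\log q-\mathbb E(1-e^{-\psi_T}).$$
Their difference is
$$F_T-G_T=(F_1-G_1)-\Gamma_T,\qquad \Gamma_T=\mathbb E(\psi_T-1+e^{-\psi_T}). \tag{3}$$

**Theorem 1.** *Let $d\ge3$ and $0<\kappa<1$. There is $\alpha>0$ such that the following hold for all large $q$, all large even $n$, all $\lambda,\mu$ satisfying (2), and all $T\in[0,1]$.*

*(a) The free energy satisfies $|f_T-\max\{F_T,G_T\}|\le q^{-\gamma-\alpha}$.*

*(b) If $F_T>G_T$, then $1-m_T\le q^{-\gamma-\alpha}/(F_T-G_T)$. If $G_T>F_T$, then $m_T\le q^{-\gamma-\alpha}/(G_T-F_T)$.*

*(c) Uniformly in $T$ and $\lambda$, we have $(1-T)^2q^{-\gamma-o(1)}\le\Gamma_T\le Cq^{-\gamma}$.*

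The overlap therefore changes from nearly $0$ to nearly $1$ at
$$\Theta=\log q-\mathbb ES_1+\Gamma_T .$$
For every fixed $T<1$, the displacement $\Gamma_T$ is much larger than the width of this change.

**Theorem 2.** *Let $d\ge3$, $0<\kappa<1$, $0\le T_0<1$ and $\varepsilon>0$, and put $\mu=2(1-\kappa)\log q$. For every large $q$ there is an interval of values of $\lambda$, of length $q^{-\gamma-o(1)}$, on which*
$$M_1\ge1-\varepsilon\qquad\text{and}\qquad M_T\le\varepsilon\quad\text{for all }T\in[0,T_0],$$
*for all large even $n$ and every original picture.*

We now collect the tools. We often use
$$\log(1+z)\le z^t/t\qquad(z\ge0,\ 0<t\le1). \tag{4}$$

Let $R_x=\sum_{b\ne0}w_b/w_0$ in the one-pixel problem at $x$, so that $S_1=\log(1+R_x)$. Let $\mathcal F$ be generated by all the noise except the site variables $Z_y(0)$, $y\in\Lambda$. Put
$$\theta=1-(1+\kappa)^{-1/2},\qquad \omega=\theta^2(1-\kappa)/2,\qquad P_x=\mathbb E[R_x^{\theta/2}\mid\mathcal F].$$

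**Lemma 1.** *For $x\ne y$,*
$$\mathbb ER_x^\theta\lesssim q^{-\gamma},\qquad \mathbb EP_x^2\lesssim q^{-\gamma-\omega},\qquad \mathbb E(R_xR_y)^{\theta/2}\lesssim q^{-\gamma-\omega}.$$

*Proof.* Let $a=1-\theta$. Then $\theta<a<1$ and $s/2=a^{-2}\log q+o(1)$. Subadditivity of $z^a$ and Jensen's inequality give
$$\mathbb ER_x^\theta\le\mathbb Ee^{-\theta X_0}\,\big(q\,\mathbb Ee^{aX_1}\big)^{\theta/a}=e^{-a\theta s/2}\big(qe^{-a\theta s/2}\big)^{\theta/a}\lesssim q^{-\theta^2/a^2}=q^{-\gamma}.$$
The variable $R_x$ is $e^{-\sqrt\mu Z_x(0)}$ times an $\mathcal F$-measurable factor. Hence $\mathbb EP_x^2=e^{-\theta^2\mu/4}\,\mathbb ER_x^\theta$. Finally, $R_x$ and $R_y$ are independent given $\mathcal F$, so $\mathbb E(R_xR_y)^{\theta/2}=\mathbb EP_xP_y\le\mathbb EP_x^2$. ∎

*Proof of Theorem 1(c).* The upper bound follows from $\Gamma_T\le\mathbb ES_1$, (4) and Lemma 1.

For the lower bound, $\|w\|_{1/T}\le\|w\|_1^T\|w\|_\infty^{1-T}$. Hence $\psi_T\ge(1-T)\log(1+e^{-1})$ whenever $|X_0-\max_{b\ne0}X_b|\le1$. With probability at least $1/2$, this maximum is $-s/2+\sqrt{2s\log q}+o(\log q)$. At such points the density of the independent variable $X_0$ is
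$$\exp\Big[-\tfrac12\big(\sqrt s-\sqrt{2\log q}\big)^2-o(\log q)\Big]=q^{-\gamma-o(1)}.$$
The claim follows because $\psi-1+e^{-\psi}\gtrsim\min\{\psi,1\}^2$. ∎

Until the end of Sec. IV we fix $0<T\le1$ and drop it from $f,F,G$. All estimates are uniform in $T$.

Let $\pi_x(\sigma)$ be the Gibbs probability, at temperature $T$, of the value $\sigma_x$ given the other spins. Define the *stability weights*
$$g_x(\sigma)=\pi_x(\sigma)^{1-T},\qquad \hat g_x=\eta+(1-\eta)g_x ,$$
where $\eta\in(0,1)$ will be chosen later. As $T\to0$, $g_x$ tends to the indicator that no change of $\sigma_x$ increases $H$.

In the one-pixel problem we write $g_{x,b}$ for the weight when $\sigma_x=b$. It equals $(w_b/\|w\|_{1/T})^{1/T-1}$, and
$$\sum_b\frac{w_b}{w_0}\,g_{x,b}=e^{S_T},\qquad 1-g_{x,0}\le\min\{1,R_x\},\qquad G=\log q-\mathbb E(1-g_{x,0}). \tag{5}$$
The first relation is immediate, and the second follows from $g_x\ge\pi_x$. For the third, note that $w_b/\|w\|_1$ is the posterior law of a uniformly chosen true value. Therefore $\mathbb Eg_{x,0}=\mathbb E\sum_bw_bg_{x,b}/\|w\|_1=\mathbb Ee^{-\psi_T}$.

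We write $\operatorname{Ent}$ for Shannon entropy. Let $(U_a)$ be a finite family of functions of the noise $Z$, and let $A$ be a random index, correlated with $Z$ in any way. The Gibbs variational principle states that
$$\mathbb EU_A+\operatorname{Ent}(A\mid Z)\le\mathbb E\log\sum_ae^{U_a}, \tag{6}$$
with equality when the conditional law of $A$ is proportional to $e^{U_a}$.

Suppose that $\mathcal G$ is generated by part of the noise and that $\mathbb E[e^{U_a}\mid\mathcal G]\le1$ for each $a$. Applying (6) to $U_a+\log\mathbb P(A=a\mid\mathcal G)$ and then Jensen's inequality gives
$$\mathbb EU_A\le\operatorname{Ent}(A\mid\mathcal G)-\operatorname{Ent}(A\mid Z)\le\operatorname{Ent}(A). \tag{7}$$
The variational principle also shows that a random subset $\mathcal A$ of a set with at most $D$ elements satisfies
$$\operatorname{Ent}(\mathcal A)\le y\,\mathbb E|\mathcal A|+e^{-y}D\qquad(y>0). \tag{8}$$

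## III. Upper bound on the free energy

For $V\subset\Lambda$, let $\partial V$ be its edge boundary and write $\varphi(V)=\sum_{x\in V}\varphi_x$. Call $V$ *closed* if no site outside $V$ has all its neighbors in $V$.

Let $J(\sigma)$ be the set of sites whose star contains no bond with $\sigma_i=0$. For $x\in J(\sigma)$, at most $2d+1$ alternative values of $\sigma_x$ would make a bond of the star vanish. Let $g_x^\circ(\sigma)$ be $\hat g_x(\sigma)$ recomputed with these values discarded. Then $g_x^\circ\ge\hat g_x$, and $g_x^\circ$ involves none of the variables $Z_i(0)$. Put
$$\mathcal U(V)=\sum_{\sigma:\ \{x:\,\sigma_x=0\}=V}e^{H(\sigma)}\prod_{x\in J(\sigma)}g^\circ_x(\sigma).$$

**Lemma 2.** *There are $\delta>0$ and $\gamma_1>\gamma$, independent of $\eta$, with the following property. Let $\varphi_x$ be a translation-covariant function of the noise on the stars of $x$ and its neighbors, with $|\varphi_x|\le\delta\log q$ and $\mathbb E\varphi_x^2\le q^{-\gamma/2}$. Then*
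$$\frac1N\,\mathbb E\log\sum_{V\text{ closed}}\mathcal U(V)\,e^{\varphi(V)}q^{\delta|\partial V|}\le\max\{G,\ \Theta+\mathbb E\varphi_x\}+O(q^{-\gamma_1}+\eta q^{-\gamma}).$$

*Proof.* We use an integer $r$ and the cutoff $L=(2r+3)^d+1$. The integer $r$ is fixed in Step 3, independently of $\delta$, and $\delta$ is chosen afterwards.

*Step 1: averaging over the wrong values.* Let $\mathcal G$ be generated by the variables $Z_i(0)$ of all bonds, and fix $\sigma$. Each factor $e^{h_i(\sigma_i)}$ with $\sigma_i\ne0$ is a probability density that shifts the mean of $Z_i(\sigma_i)$ to $\sqrt{\lambda_i}$. Under the shifted law, the star of $x\in J(\sigma)$ is a one-pixel problem with true value $\sigma_x$ and at most $2d+1$ wrong values discarded. Discarding them raises $g$ by at most their one-pixel Gibbs probability, whose mean is $O(1/q)$ by symmetry.

Condition on everything except the variables $Z_x(\sigma_x)$, $x\in J(\sigma)$. The $g_x^\circ$ are then independent, with conditional means $1-p_x$. By (5) and Lemma 1,
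$$\mathbb Ep_x\ge\log q-G-O(\eta q^{-\gamma}+1/q),\qquad \mathbb Ep_x^2\lesssim q^{-\gamma-\omega}.$$
Stars of equal parity are disjoint. The Cauchy–Schwarz inequality therefore gives, under the shifted law,
$$\mathbb E\prod_xg_x^\circ\le\prod_x\big(\mathbb E(1-p_x)^2\big)^{1/2}\le\exp\sum_x\big(-\mathbb Ep_x+\tfrac12\mathbb Ep_x^2\big).$$

Now sum over $\sigma$. The complement of $V$ splits into *clusters*, the connected components on which $\sigma$ is constant. Each has at most $q$ possible values, and the one-site clusters are exactly the sites of $J(\sigma)$. Since $e^G\ge q/2$, we obtain
$$\log\mathbb E[\mathcal U(V)\mid\mathcal G]\le\sum_{i\subset V}h_i(0)+G|V^c|+\sum_K\log(1+z_K)+N\,O(q^{-\gamma-\omega}+\eta q^{-\gamma}). \tag{9}$$
Here $K$ runs over all connected sets with $k=|K|\ge2$, and
$$z_K=2^kq^{1-k}\prod_{e\subset K}e^{h_e(0)} .$$

From now on let $V$ be random, with conditional law given $Z$ proportional to the summand in the lemma. The pair $(V,Z)$ is translation invariant. Put
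$$\mathcal E(V)=\sum_{i\subset V}h_i(0)+G|V^c|+\delta|\partial V|\log q .$$
Use the equality case of (6), and apply (7) to $\log(\mathcal U/\mathbb E[\mathcal U\mid\mathcal G])$. The expectation in the lemma is then at most
$$\mathbb E[\mathcal E(V)+\varphi(V)]+\operatorname{Ent}(V\mid\mathcal G), \tag{10}$$
plus the expectation of the last two terms of (9).

*Step 2: small components.* Delete from $V$ its components with fewer than $L$ sites. Then add the components of the new complement with fewer than $L$ sites. Call the result $V^*$. All components of $V^*$ and of its complement have at least $L$ sites. Because $V$ is closed, every added component has at least two sites.

For a connected set $K$ with $k<L$ sites, define
$$z_K^+=q^{(2d+1)\delta k}\exp\Big(\sum_{i\subset K}h_i(0)-Gk\Big),\qquad z_K^-=q^{(2d+1)\delta k}\exp\Big(Gk-\sum_{i\text{ meets }K}h_i(0)\Big),$$
where $z_K^-$ is used only for $k\ge2$. Then
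$$\mathcal E(V)+\varphi(V)-\mathcal E(V^*)-\varphi(V^*)\le\sum_{K\text{ deleted}}\log z_K^++\sum_{K\text{ added}}\log z_K^- .$$
The set $V$ is determined by $V^*$ and these two families of components. Applying (6) conditionally on $(V^*,\mathcal G)$, we find that (10) is at most
$$\mathbb E[\mathcal E(V^*)+\varphi(V^*)]+\operatorname{Ent}(V^*)+\sum_{K,\pm}\mathbb E\log(1+z_K^\pm). \tag{11}$$

We next show that the sums over $K$ in (9) and (11) have mean $O(Nq^{-\gamma_1})$ for some $\gamma_1>\gamma$. Ignore for the moment the factors containing $\delta$. The logarithm of each variable $z$ is Gaussian, with mean $-j\log q+O(k)$ and variance $2v\log q+O(k)$, where:

| variable | $j$ | $v$ |
|---|---|---|
| $z_K$ | $k-1-\kappa\,(k-\lvert\partial K\rvert/2d)$ | $k-1-j$ |
| $z_K^+$ | $\kappa\lvert\partial K\rvert/2d$ | $k-j$ |
| $z_K^-$ | $\kappa\lvert\partial K\rvert/2d$ | $k+j$ |

By (4),
$$\mathbb E\log(1+z)\le t^{-1}C^kq^{-(tj-t^2v)}\qquad(0<t\le1).$$
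There are at most $NC^k$ connected sets of size $k$. For bounded $k$, the isoperimetric inequality of $\mathbb Z^d$ gives $|\partial K|/2d\ge k^{2/3}$. We now bound the exponent $tj-t^2v$ in each case.

For $z_K$ we always have $j\ge(1-\kappa)k-1$ and $v\le k$. The choice $t=(1-\kappa)/2$ gives exponent at least $(1-\kappa)^2k/4-1$, which handles all $k$ above a constant. For the remaining $k\ge2$ we have $j\ge k^{2/3}-1$ and $v\le k-k^{2/3}$. Optimizing $t$ gives exponent at least
$$\frac{(k^{2/3}-1)^2}{4(k-k^{2/3})}=\frac{k^{1/3}+1-k^{-1/3}-k^{-2/3}}4>\frac15>(\sqrt2-1)^2>\gamma .$$

For $z_K^+$, the choice $t=j/2k$ gives exponent at least $j^2/4k\ge\kappa^2/4$. This exceeds $\gamma=\kappa^2/(1+\sqrt{1+\kappa})^2$.

For $z_K^-$, the choice $t=j/2v$ gives exponent $j^2/(4(k+j))$. We have $j\ge5\kappa/3$ when $k=2$, and $j\ge\kappa k^{2/3}$ when $k\ge3$. In both cases the exponent is at least $\kappa^2/(3+2.4\kappa)$. This exceeds $\gamma$, because $(1+\sqrt{1+\kappa})^2\ge4+1.8\kappa$.

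These inequalities are strict. They therefore survive the factors $q^{(2d+1)\delta k}$ once $\delta L$ is small.

*Step 3: large components.* We have
$$\mathcal E(V^*)+\varphi(V^*)=(\Theta+\mathbb E\varphi_x)|V^*|+G(N-|V^*|)-\Big(\frac\lambda4-\delta\log q\Big)|\partial V^*|+\chi(V^*)-B. \tag{12}$$
Here
$$\chi_x=\sqrt\mu\,Z_x(0)+\sum_{e\text{ based at }x}\sqrt\lambda\,Z_e(0)+\varphi_x-\mathbb E\varphi_x ,$$
and $B$ is the sum of $\sqrt\lambda Z_e(0)$ over the edges of $\partial V^*$ based in $V^*$. Define $\rho$ by $\rho N=\mathbb E|\partial V^*|+N/q$, and put $\zeta=r^{-2/3}$. We will prove that
$$\operatorname{Ent}(V^*)+\mathbb E[\chi(V^*)-B]\lesssim\zeta^{1/6}\lambda\rho N, \tag{13}$$
with a constant independent of $r$ and $\delta$.

We start with the entropy. The cube of radius $r+1$ around an endpoint of an edge of $\partial V^*$ has fewer than $L$ sites. The components of both endpoints therefore leave it, so it contains at least $r$ sites of $V^*$ and $r$ sites of the complement. In a cube, a set of $k$ sites filling at most half the cube has at least $k^{1-1/d}$ boundary edges inside the cube [19]. Our cube thus contains at least $r^{2/3}$ edges of $\partial V^*$.

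Partition $\{0,\dots,n-1\}^d$ into blocks of side $r$, truncated at the far faces. By the last paragraph, only $O(\zeta|\partial V^*|)$ blocks contain the base of a boundary edge. By (8) with $y=2\log q$, the set of these blocks has entropy $O(\zeta\lambda\rho N)$. Specifying the boundary edges costs at most $dr^d\log2$ per block, and they determine $V^*$ up to complementation. Hence, once $\log q\ge r^d$,
$$\operatorname{Ent}(V^*)\lesssim\zeta\lambda\rho N .$$

For $\ell=1,2,4,\dots$ put $V_\ell=\{x:\ell\lfloor x/\ell\rfloor\in V^*\}$. By translation invariance, two sites at sup-distance at most $\ell$ are separated by $V^*$ with probability at most $\ell\rho$. It follows that
$$\mathbb E|V_\ell\triangle V_{2\ell}|\le\ell\rho N .$$
It also follows, for $\ell<n$, that the mean number of separated neighboring pairs in the grid of spacing $\ell$ is $O(\rho N\ell^{1-d})$. This is $O(\rho N\ell^{-2})$ because $d\ge3$. These pairs determine $V_\ell$ up to complementation. Using (8) with $y=\log(q\ell^2)$, and the fact that $V_\ell$ is a function of $V^*$, we get for large $n$
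$$\operatorname{Ent}(V_\ell)\lesssim\zeta_\ell\,\lambda\rho N,\qquad\zeta_\ell=\min\{\zeta,\ell^{-3/2}\}.$$

For deterministic $a_x\in\{-1,0,1\}$ and $0<t\le1$, we claim that
$$\mathbb E\exp\Big(t\sum_xa_x\chi_x\Big)\le\exp\Big(C\lambda t^2\sum_x|a_x|\Big). \tag{14}$$
Use Hölder's inequality to separate the Gaussian part and to split the $\varphi_x$ into a bounded number of independent families. For bounded $t'$ and small $\delta$,
$$\mathbb Ee^{t'(\varphi_x-\mathbb E\varphi_x)}\le1+t'^2q^{2|t'|\delta}\,\mathbb E\varphi_x^2\le1+t'^2 ,$$
which proves (14).

The set $V_{2\ell}$ is a function of $V_\ell$. Hence (7) and (14), with $t=(\zeta_\ell/\ell)^{1/2}$, give
$$\mathbb E[\chi(V_\ell)-\chi(V_{2\ell})]\le\frac{\operatorname{Ent}(V_\ell)}t+C\lambda t\,\ell\rho N\lesssim(\ell\zeta_\ell)^{1/2}\lambda\rho N .$$
The sum of $(\ell\zeta_\ell)^{1/2}$ over powers of two is $O(\zeta^{1/6})$. Once $\ell\ge n$, the set $V_\ell$ is empty or equal to $\Lambda$, and the same argument gives $\mathbb E\chi(V_\ell)\lesssim\sqrt{\lambda N}$. This is negligible for large $n$. With $t=\sqrt\zeta$, the same argument gives $-\mathbb EB\lesssim\sqrt\zeta\,\lambda\rho N$. This proves (13).

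Fix $r$ so that the left side of (13) is at most $\lambda\rho N/8$. Then take $\delta$ small enough for Step 2, for (14), and to have $\delta\log q\le\lambda/8$. By (12), the first two terms of (11) sum to at most $N\max\{G,\Theta+\mathbb E\varphi_x\}+\lambda N/q$. ∎

We now fix
$$\eta=q^{-\delta_0},\qquad \epsilon_q=\eta^\theta q^{-\gamma},$$
where $\delta_0>0$ is so small that
$$16\sqrt{\delta_0}<\delta,\qquad 4(2d+1)\delta_0\le\delta,\qquad (d+2)\delta_0\le\min\{\omega,\ \gamma_1-\gamma,\ \gamma/4\}.$$

Call a field $u$ *small* if $u_x$ is a translation-covariant function of the noise on the star of $x$, and
$$-1\le u_x\le\tfrac\delta4\log q,\qquad\mathbb E|u_x|\le q^{-\gamma}\log^2q .$$
For such a field put
$$H^u(\sigma)=H(\sigma)+\sum_xu_x\mathbf 1\{\sigma_x=0\}.$$
A superscript $u$ marks quantities computed from $H^u$. In particular $R_x^u\le eR_x$, and we set $F^u=\Theta+\mathbb Eu_x+\mathbb ES_T^u$. The number $G$ is left unchanged.

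A *hole* of $\sigma$ is a nonzero site all of whose neighbors are zero. Let $V(\sigma)$ consist of the zero sites and the holes. This set is closed, since a nonzero site is never adjacent to a hole.

**Proposition 3.** *Let $u$ and $v$ be small fields, let $\sigma$ be any random configuration, and put $\bar m=\mathbb E|V(\sigma)|/N$. Then*
$$\mathbb E\Big[H^u(\sigma)+\sum_x\log\hat g_x^u(\sigma)+\sum_{x\in V(\sigma)}(v_x-\mathbb Ev_x)\Big]+\operatorname{Ent}(\sigma\mid Z)\le N\big[(1-\bar m)G+\bar mF^u+O(\epsilon_q)\big].$$

*Proof.* All one-pixel quantities in this proof are computed with the field $u$.

Fix $V=V(\sigma)$ and the values of $\sigma$ outside $V$. We sum over the holes. A hole at $x$ with value $b$ multiplies $e^{H^u}$ by $w_b/w_0$, and has stability weight $\hat g_{x,b}$. It does not affect the stability weights outside $V$.

A zero site $y$ has stability weight $\hat g_{y,0}$, unless it is adjacent to a hole or to $V^c$. In that case we bound its weight by $1=\hat g_{y,0}\,\hat g_{y,0}^{-1}$. We charge the factor $\hat g_{y,0}^{-1}\le1/\eta$ to the adjacent hole or boundary edge. Dropping all constraints on the positions of the holes, we obtain
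$$\sum_{\sigma:\,V(\sigma)=V}e^{H^u(\sigma)}\prod_x\hat g_x^u(\sigma)\le\mathcal U(V)\,e^{u(V)+\tilde S(V)}\,q^{\delta_0|\partial V|}, \tag{15}$$
where
$$\tilde S_x=\log\Big(\hat g_{x,0}+\prod_{y\sim x}\hat g_{y,0}^{-1}\sum_{b\ne0}\frac{w_b}{w_0}\,\hat g_{x,b}\Big).$$

By (5), the sum $\sum_bw_b\hat g_{x,b}/w_0$ lies between $1$ and $e^{S_T}+\eta R_x$. Also by (5), $\prod_{y\sim x}\hat g_{y,0}^{-1}-1\le\eta^{-2d}\sum_{y\sim x}R_y$. Therefore
$$0\le\tilde S_x\le S_T+\log(1+\eta R_x)+\sum_{y\sim x}\log(1+\eta^{-2d}R_xR_y).$$
By (4) and Lemma 1, this gives $\mathbb E\tilde S_x\le\mathbb ES_T^u+O(\epsilon_q)$.

We also have $\tilde S_x\le\log(1+\eta^{-2d}R_x)$. Hence the excess of $\tilde S_x$ over $\frac\delta4\log q$ is at most $\log(1+\eta R_x)$, and has mean $O(\epsilon_q)$. We bound the sum of these excesses over $V$ by their sum over $\Lambda$.

Lemma 2 applies to
$$\varphi_x=u_x+\min\{\tilde S_x,\tfrac\delta4\log q\}+v_x-\mathbb Ev_x+G-F^u ,$$
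because $|\varphi_x|\le\delta\log q$ and $\mathbb E|\varphi_x|\lesssim q^{-\gamma}\log^2q$. For this field $\Theta+\mathbb E\varphi_x\le G+O(\epsilon_q)$. Together with (15), the lemma gives
$$\frac1N\,\mathbb E\log\sum_\sigma\exp\Big(H^u(\sigma)+\sum_{x\in V(\sigma)}(v_x-\mathbb Ev_x+G-F^u)\Big)\prod_x\hat g_x^u(\sigma)\le G+O(\epsilon_q).$$
The proposition now follows from (6). ∎

Take $\sigma$ to be a Gibbs sample of $H^u$ at temperature $T$. Then $Nf^u=\mathbb EH^u(\sigma)+T\operatorname{Ent}(\sigma\mid Z)$. By the chain rule, and because conditioning lowers entropy,
$$(1-T)\operatorname{Ent}(\sigma\mid Z)\ge(1-T)\sum_x\operatorname{Ent}\big(\sigma_x\mid(\sigma_y)_{y\ne x},Z\big)=-\mathbb E\sum_x\log g_x^u(\sigma).$$
Since $g\le\hat g$, Proposition 3 yields
$$f^u+\frac1N\,\mathbb E\sum_{x\in V(\sigma)}(v_x-\mathbb Ev_x)\le(1-\bar m)G+\bar mF^u+O(\epsilon_q). \tag{16}$$
For this sample, the probability of a hole at $x$ is at most $\mathbb E\min\{1,R_x^u\}$. Thus
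$$0\le\bar m-\mathbb P(\sigma_x=0)\lesssim q^{-\gamma}. \tag{17}$$

## IV. Lower bound from an auxiliary channel

We first bound the free energy from below by that of the restored phase.

**Lemma 4.** *For every small field $u$, we have $f^u\ge F^u-O(\epsilon_q)$.*

*Proof.* Allow nonzero values only at sites $x$ with $R_x^u>R_y^u$ for all neighbors $y$. No two such sites are adjacent, so the restricted partition function factorizes. It follows that
$$f^u\ge F^u-\sum_{y\sim x}\mathbb E\big[\log(1+R_x^u);\ R_y^u\ge R_x^u\big].$$
By (4), each term of the sum is at most $C\,\mathbb E(R_xR_y)^{\theta/2}$. Lemma 1 completes the proof. ∎

To reach $G$ we must exhibit good false pictures. We alter the channel so that the true picture has free energy just below $G$, but cannot be found by any method. The Gibbs measure must then reach this free energy far from the true picture, where the alteration has almost no effect.

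**Proposition 5.** *We have $f\ge G-O(\eta^{\theta/4}q^{-\gamma}\log q)$.*

*Proof.* *Step 1: the auxiliary channel.* Given $\mathcal F$, the weight $\hat g_{x,0}$ is an increasing function of $Z_x(0)$ alone. Write it as $\hat g_{x,0}(z)$. For $|c|\le1$ put $c'=c/\sqrt\mu$ and
$$\mathcal N_x=\mathbb E[\hat g_{x,0}(Z_x(0)+c')\mid\mathcal F]=1-\hat p_x .$$
By (5) and Lemma 1, $\mathbb E\hat p_x\lesssim q^{-\gamma}$ and $\mathbb E\hat p_x^2\lesssim q^{-\gamma-\omega}$.

Let $\Psi_x$ be the increasing map that carries the standard Gaussian law to the law with relative density $\hat g_{x,0}(z+c')/\mathcal N_x$. Replace each $Z_x(0)$ by
$$z_x'=\Psi_x(Z_x(0))+c',$$
and leave the rest of the noise unchanged. The new noise has density
$$\mathcal D=\prod_x\frac{\hat g_{x,0}(z_x')\,e^{c'z_x'-c'^2/2}}{\mathcal N_x}$$
with respect to the Gaussian law. The replacement turns $H$ into $H^u$, where $u_x=\sqrt\mu\,(z_x'-Z_x(0))$.

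We now bound $u$. The relative density defining $\Psi_x$ is increasing and lies in $[\eta,1/\eta]$. Hence $\Psi_x(z)\ge z$. With $\Phi$ the Gaussian distribution function, we also have
$$\Phi(z)\ge\eta\,\Phi(\Psi_x(z)),\qquad 1-\Phi(\Psi_x(z))\ge\eta\,(1-\Phi(z)).$$
For $y,\Delta\ge0$ one has $1-\Phi(y+\Delta)\le e^{-\Delta^2/2}(1-\Phi(y))$. Therefore the positive and negative parts of the interval $[z,\Psi_x(z)]$ each have length at most $\sqrt{2\log(1/\eta)}$. This gives
$$0\le u_x-c\le4\sqrt{\delta_0}\,\log q. \tag{18}$$

For the mean, we have
$$\mathbb E[u_x-c\mid\mathcal F]=-\frac{\sqrt\mu}{\mathcal N_x}\,\mathbb E\Big[Z_x(0)\big(1-\hat g_{x,0}(Z_x(0)+c')\big)\Bigm|\mathcal F\Big].$$
On $\{\hat p_x\le1/2\}$, split this expectation at $|Z_x(0)|=2\sqrt{\log q}$. On the complementary event, which has probability at most $4\mathbb E\hat p_x^2$, use (18). We obtain $\mathbb E(u_x-c)\lesssim q^{-\gamma}\log q$.

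By (2) it follows that $F^u-G=c+O(q^{-\gamma}\log q)$, uniformly for $|c|\le1$. Since $F^u$ is continuous in $c$, we can choose $c$ so that
$$G-F^u=\eta^{\theta/2}q^{-\gamma}. \tag{19}$$
Then $|c|$ and $\mathbb E|u_x|$ are $O(q^{-\gamma}\log q)$. In particular, both $u$ and $|u|$ are small fields.

*Step 2: no method restores the picture in the auxiliary channel.* Let $\xi$ be uniformly random, and let $Y$ be given by (1) with the new noise. Given $\xi$, the density of $Y$ relative to pure Gaussian noise is $e^{H(\xi)}\mathcal D$, where $H$ is computed from $Y$. Mutual information is at most the mean relative entropy to any fixed law. Hence
$$\operatorname{Ent}(\xi\mid Y)\ge N\log q-\mathbb EH(\xi)-\mathbb E\log\mathcal D .$$

Let $\xi'$ be a sample from the exact posterior of this channel, and put $\sigma=\xi'-\xi$. The pairs $(\xi',Y)$ and $(\xi,Y)$ have the same law, and $\operatorname{Ent}(\sigma\mid Z)\ge\operatorname{Ent}(\xi'\mid Y)$. Returning to the gauge $\xi=0$, we find
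$$\frac1N\Big(\mathbb E\Big[H^u(\sigma)+\sum_x\log\hat g_x^u(\sigma)\Big]+\operatorname{Ent}(\sigma\mid Z)\Big)\ge\log q+\mathbb E\log\mathcal N_x-c'\,\mathbb Ez_x'. \tag{20}$$

We estimate the right side. First, $c'\,\mathbb Ez_x'=c\,\mathbb Eu_x/\mu=O(\epsilon_q)$. Next, $-\log\mathcal N_x\le\hat p_x+\hat p_x^2/\eta$, and $\mathbb E\hat p_x^2/\eta=O(\epsilon_q)$. Finally, a Gaussian change of variable and the Cauchy–Schwarz inequality give
$$\mathbb E\hat p_x\le\mathbb E\big[(1-g_{x,0})\,e^{c'Z_x(0)-c'^2/2}\big]\le\mathbb E(1-g_{x,0})+O(q^{-\gamma/2}|c'|).$$
By (5), the right side of (20) is therefore at least $G-O(\epsilon_q)$.

Compare this with Proposition 3, taking $v=0$. We get $\bar m\,(G-F^u)\lesssim\epsilon_q$, so (19) gives $\mathbb P(\xi_x'=\xi_x)\lesssim\eta^{\theta/2}$. Any estimator of $\xi_x$ from $Y$, randomized or not, is consequently correct with probability at most
$$\mathbb E\max_b\mathbb P(\xi_x=b\mid Y)\le\Big(\mathbb E\sum_b\mathbb P(\xi_x=b\mid Y)^2\Big)^{1/2}=\mathbb P(\xi'_x=\xi_x)^{1/2}\lesssim\eta^{\theta/4}. \tag{21}$$

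*Step 3: return to the Gaussian channel.* Now let $\sigma$ be a Gibbs sample of $H^u$ at temperature $T$. Before the gauge transformation, it is a randomized estimator in the auxiliary channel. By (21) and (17), it has $\bar m\lesssim\eta^{\theta/4}$.

Lemma 4 and (19) give $f^u\ge G-O(\eta^{\theta/2}q^{-\gamma})$. Insert this in (16) with $v=|u|$, and use $F^u\le G$:
$$\frac1N\,\mathbb E\sum_{x\in V(\sigma)}|u_x|\le\bar m\,\mathbb E|u_x|+O(\eta^{\theta/2}q^{-\gamma})\lesssim\eta^{\theta/4}q^{-\gamma}\log q .$$
Finally, use this $\sigma$ in the variational principle (6) for the original Hamiltonian $H/T$:
$$f\ge f^u-\frac1N\,\mathbb E\sum_xu_x\mathbf 1\{\sigma_x=0\}\ge G-O(\eta^{\theta/4}q^{-\gamma}\log q).\qquad∎$$

*Proof of Theorem 1(a) and (b).* Combine Lemma 4 for $u=0$, Proposition 5, and (16) for $u=v=0$. Since $|F-G|\lesssim q^{-\gamma}\log q$, (17) allows us to replace $\bar m$ by $m_T$. We obtain
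$$\max\{F_T,G_T\}-O(\eta^{\theta/4}q^{-\gamma}\log q)\le f_T\le(1-m_T)G_T+m_TF_T+O(\epsilon_q).$$
The errors are uniform in $0<T\le1$. At fixed $n$, all the quantities are continuous as $T\to0$, so the inequalities also hold at $T=0$. Both claims follow with $\alpha=\theta\delta_0/5$. ∎

## V. Restoration at and below the Nishimori temperature

*Proof of Theorem 2.* By Theorem 1(c), there is a number $\Gamma_*=q^{-\gamma-o(1)}$ such that $\Gamma_T\ge\Gamma_*$ for all $T\le T_0$ and all $\lambda$ allowed by (2).

Consider $F_1-G_1=\Theta-\log q+\mathbb ES_1$ as a continuous function of $\Theta$. It is negative at the lower end of the range (2), and exceeds $\Gamma_*$ at the upper end. Let $\Theta_*$ be the last point at which it equals $\Gamma_*/3$. The term $\mathbb ES_1$ is the conditional entropy of the one-pixel problem, so it decreases with the signal. Hence, for $\Theta\in[\Theta_*,\Theta_*+\Gamma_*/3]$,
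$$\Gamma_*/3\le F_1-G_1\le2\Gamma_*/3 .$$
This interval lies in the range (2). On it, (3) gives $G_T-F_T\ge\Gamma_*/3$ for $T\le T_0$. Theorem 1(b) then yields
$$1-m_1\le q^{-\alpha/2},\qquad m_T\le q^{-\alpha/2}\quad(0\le T\le T_0). \tag{22}$$

A pixel is restored correctly whenever the true value has marginal probability above $1/2$. Thus $1-M_1\le2(1-m_1)$. Since $M_0=m_0$, the theorem is proved for $T=1$ and $T=0$.

Now let $0<T\le T_0$. We must exclude the possibility that the true value is the mode of a very diffuse marginal. Let $\sigma$ be a Gibbs sample, and put $p_b=\langle\mathbf 1\{\sigma_x=b\}\rangle_T$.

We first show that $Z_x(\sigma_x)$ is close to $\sqrt\mu$ on nonzero sites. For each fixed configuration, the exponential of
$$\sum_{i:\,\sigma_i\ne0}h_i(\sigma_i)+\sum_{x:\,\sigma_x\ne0}\Big[\tfrac14\big(Z_x(\sigma_x)-\sqrt\mu\big)^2-\log\sqrt2\Big]$$
has mean one. Also $\mathbb EH(\sigma)+\operatorname{Ent}(\sigma\mid Z)\ge Nf_T\ge N\Theta$. Applying (7), and bounding each $Z_i(0)$ by its absolute value, gives
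$$N\Theta+\frac N4\,\mathbb E\big[(Z_x(\sigma_x)-\sqrt\mu)^2;\ \sigma_x\ne0\big]\le\operatorname{Ent}(\sigma)+\mathbb E\sum_{i:\,\sigma_i=0}\frac{\lambda_i}2+O(N\sqrt{\log q}).$$

Specifying which bonds vanish costs entropy $O(N)$, and each nonzero cluster then costs $\log q$. A zero cluster $K$ contributes at most $\Theta|K|$ to the right side. A nonzero cluster $K\ne\Lambda$ has $|\partial K|\ge2d$, and hence at most $d(|K|-1)$ edges. It therefore contributes at most $|K|\log q$. The exceptional case $K=\Lambda$ adds at most $\log q$. By (2),
$$\mathbb E\big[(Z_x(\sigma_x)-\sqrt\mu)^2;\ \sigma_x\ne0\big]\lesssim\sqrt{\log q}.$$
With $z_*=\sqrt\mu+(\log q)^{1/3}$, we conclude that
$$\mathbb P\big(\sigma_x\ne0,\ Z_x(\sigma_x)>z_*\big)=o(1). \tag{23}$$

Choose $0<c_0\le\alpha/4$ so small that
$$T_1:=T_0\Big(1+\frac{c_0}{4(1-\kappa)}\Big)<1 .$$
Fix $b\ne0$ and all the noise except $z=Z_x(b)$. Increasing $z$ by $\Delta=c_0T\log q/\sqrt\mu$ multiplies the odds of the value $b$ by $q^{c_0}$. If $p_b(z)\le q^{-c_0}$, it follows that $p_b(z+\Delta)\ge q^{c_0}p_b(z)/2$. If also $z\le z_*$, the shift multiplies the Gaussian density by
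$$e^{-z\Delta-\Delta^2/2}\ge q^{-c_0T_1-o(1)} .$$
Integrating over $z$, averaging over the other noise and summing over $b$ gives
$$\mathbb P\big(\sigma_x\ne0,\ p_{\sigma_x}\le q^{-c_0},\ Z_x(\sigma_x)\le z_*\big)\le2q^{-c_0(1-T_1)+o(1)} .$$

Together with (22) and (23), this shows that $\mathbb P(\max_bp_b\le q^{-c_0})=o(1)$, uniformly in $0<T\le T_0$. Hence
$$M_T\le\mathbb P\big(\max_bp_b\le q^{-c_0}\big)+\mathbb P(p_0>q^{-c_0})\le o(1)+q^{c_0}m_T=o(1).\qquad∎$$

## VI. Conclusions

For the nearest-neighbor chiral Potts glass in the regime (2), with $d\ge3$ and large $q$, we have located the restoration threshold at all temperatures up to the Nishimori temperature. On cooling, the restored phase loses free energy $\mathbb E\psi_T$, while the unrestored phase loses only $\mathbb E(1-e^{-\psi_T})$. The difference $\Gamma_T$ is the extra signal that a colder restoration needs. Within this margin, finding the exact ground state is useless, although the picture can be recovered almost entirely from the same data.

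We have shown that the low-temperature overlap is small. It cannot vanish exactly, because the pixels themselves are transmitted. The zero-field model, in which reentrance would mean an exact loss of magnetization, is not covered. Neither are the smoothing term, small $q$, or planar pictures. In two dimensions the sum over scales in Lemma 2 diverges, as one expects from the rounding of first-order transitions by disorder [20].
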